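\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\ch}{\mathit{ch}}
\newcommand{\av}{\mathit{av}}
\newcommand{\Av}{\mathit{Av}}
\newcommand{\reach}{\stackrel{H}{\rightarrow}}

\title{A Short Proof of Strict Strong Nash Stability in\\
Top Responsive Hedonic Games with Mutuality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aziz and Brandl proved that every hedonic game satisfying \emph{top
responsiveness} and \emph{mutuality} has a strictly strong Nash stable
partition. Their proof analyzes the Top Covering Algorithm and relies on a
theorem of Dimitrov and Sung about the strict core. We give a short proof from
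the definitions that uses neither, and that needs mutuality only for the
players' favorite coalitions. We also derive their other two existence theorems
from a single greedy argument: bottom responsive games have a strongly
individually stable partition, and strongly bottom responsive games with
mutuality have a strong Nash stable partition.
\end{abstract}

\section{Introduction}

When players are free to choose their partners, every way of dividing them into
groups may leave someone with a reason to move. In a \emph{hedonic game}, each
player cares only about who is in his own group, and a basic task is to find
restrictions on preferences under which some partition is stable. The task
becomes harder as more kinds of deviation are allowed. \emph{Strict strong Nash
stability} allows a great many: any set of players may move at once, to
different coalitions and without anyone's consent, provided that none of them
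loses and one of them gains.

Aziz and Brandl~\cite{AzBr12} showed that even this requirement can be met if
the game satisfies \emph{top responsiveness} and \emph{mutuality}. In this
paper, we give a simpler proof of their theorem. Link each player to the other
members of his favorite coalition, and partition the players into connected
components. A deviation in which no deviator loses cannot cut a link: a deviator
will not give up his links, and two non-deviators stay together by definition.
So the deviation can only enlarge components, and a deviator whose component is
enlarged is worse off. This is the entire argument. It uses mutuality only for
the favorite coalitions, which is a strictly weaker assumption than the original
one.

Aziz and Brandl also proved two existence theorems for \emph{bottom responsive}
games. We obtain both from one lemma about a greedy partition, so that all three
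of their theorems receive self-contained proofs.

\paragraph{Outline}
Section~\ref{sec:related} reviews earlier work and says which ideas we take from
it. Sections~\ref{sec:prel} and~\ref{sec:rel} define the stability concepts and
relate them. The main proof is in Section~\ref{sec:tr}, and
Section~\ref{sec:br} treats bottom responsiveness. In Section~\ref{sec:app}, we
describe the resulting partitions for games with friends and enemies.
Section~\ref{sec:conc} concludes.

\section{Related Work}\label{sec:related}

Sufficient conditions for stability in hedonic games were studied by Banerjee et
al.~\cite{BKS01} and by Bogomolnaia and Jackson~\cite{BoJa02}. Top
responsiveness is due to Alcalde and Revilla~\cite{AlRe04}, whose Top Covering
Algorithm finds a core stable partition for such preferences. Dimitrov and Sung
obtained strict core stability~\cite{DiSu07} and, under mutuality, Nash
stability~\cite{DiSu06}. Karakaya~\cite{Kara11} introduced strong Nash
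stability, and Aziz and Brandl~\cite{AzBr12} introduced its strict version.
Later, Barrot and Yokoo~\cite{BaYo19} showed that top responsiveness alone
yields a partition that is Pareto optimal, individually stable and envy-free.

The only earlier proof of the main theorem that we know is the one
in~\cite{AzBr12}. It begins with an induction over the rounds of the Top
Covering Algorithm. It then takes a deviator $j$ who gains, and asks whether the
intersection of his old and new coalitions contains a non-deviator. If not, the
strict core theorem of~\cite{DiSu07} gives a contradiction. If so, the proof
finds a deviator who has been separated from a member of his favorite coalition.

Our partition is not new: under mutuality, it is the one that the Top Covering
Algorithm returns, as can be read from the proof of Lemma~1 in~\cite{AzBr12}.
The idea of looking at a cut link appears in the last step of their argument.
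The observation that cutting a component and enlarging it both hurt someone also
underlies the core stability of strongly connected components in friend-oriented
games, due to Dimitrov et al.~\cite{DBHS06}; see the proof in Woeginger's
survey~\cite[Theorem~4.2]{Woeg13}. Our contribution is to check the deviation
one link at a time. This removes the induction, the analysis of the
intersection, and the appeal to the strict core theorem.

Bottom responsiveness was introduced, as bottom refuseness, by Suzuki and
Sung~\cite{SuSu10}, who found core stable partitions with their Bottom Avoiding
Algorithm. (We rely on the account of that work in~\cite{AzBr12}.) Aziz and
Brandl instead maximize the sorted vector of coalition sizes lexicographically.
For strong individual stability, they write out the case of one deviator and
state that the general case is the same. We use their class of admissible
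coalitions, but select the coalitions greedily. Greedy selection is a standard
device for the core~\cite{FaSc88,BKS01,DBHS06}, and we claim no novelty for that
construction either.

\section{Hedonic Games \& Stability Concepts}\label{sec:prel}

\paragraph{Hedonic games}
Let $N$ be a finite non-empty set of players, and let
$\mathcal N_i=\{S\subseteq N : i\in S\}$. A \emph{hedonic game} $(N,\succsim)$
gives each player $i$ a complete and transitive relation $\succsim_i$ on
$\mathcal N_i$, with strict part $\succ_i$. For a partition $\pi$ of $N$, the
coalition containing $i$ is written $\pi(i)$.

\paragraph{Stability concepts}
For $H\subseteq N$ and partitions $\pi,\pi'$, we write $\pi\reach\pi'$ if
\[
\pi(i)=\pi(j)\iff\pi'(i)=\pi'(j)\qquad\text{for all } i,j\in N\setminus H .
\]
If $H\neq\emptyset$, we call $(H,\pi')$ a \emph{deviation} from $\pi$, and the
members of $H$ \emph{deviators}. It is convenient to allow $\pi'=\pi$. This does
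not affect the following concepts of~\cite{Kara11,AzBr12}, since each of them
involves a strict gain.

\begin{itemize}
\item $\pi$ is \emph{strictly strong Nash stable (SSNS)} if no deviation has
$\pi'(i)\succsim_i\pi(i)$ for all $i\in H$ and $\pi'(i)\succ_i\pi(i)$ for some
$i\in H$.
\item $\pi$ is \emph{strong Nash stable (SNS)} if no deviation has
$\pi'(i)\succ_i\pi(i)$ for all $i\in H$.
\item $\pi$ is \emph{strongly individually stable (SIS)} if no deviation has,
for all $i\in H$, both $\pi'(i)\succ_i\pi(i)$ and $\pi'(j)\succsim_j\pi(j)$ for
all $j\in\pi'(i)$.
\end{itemize}

We also recall two classic concepts. A partition $\pi$ is \emph{Nash stable} if
no player gains by moving alone to another, possibly empty, coalition. It is
\emph{strict core stable} if there is no coalition $S$ that all its members
weakly prefer, and some member strictly prefers, to their coalitions in $\pi$.

\section{Relations between Stability Concepts}\label{sec:rel}

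The following implications are from~\cite{AzBr12}. They place the theorems in
context and are not needed to prove them.

\begin{proposition}\label{prop:rel}
An SSNS partition is SNS and strict core stable. An SNS partition is SIS and
Nash stable.
\end{proposition}

\begin{proof}
That SSNS implies SNS, and SNS implies SIS, is immediate. A profitable move by
one player $i$ is a deviation with $H=\{i\}$. If $S$ violates strict core
stability, take $H=S$ and let $\pi'$ consist of $S$ and the non-empty sets
$C\setminus S$ with $C\in\pi$. This deviation violates SSNS.
\end{proof}

\section{Top responsiveness}\label{sec:tr}

\paragraph{Top responsiveness}
A game is \emph{top responsive} if the following hold for all $i\in N$ and
$X,Y\in\mathcal N_i$.
\begin{enumerate}
\item[(T1)] Among the subsets of $X$ containing $i$, exactly one is
$\succsim_i$-best. It is denoted by $\ch(i,X)$.
\item[(T2)] If $\ch(i,X)\succ_i\ch(i,Y)$, then $X\succ_i Y$.
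\item[(T3)] If $\ch(i,X)=\ch(i,Y)$ and $X\subsetneq Y$, then $X\succ_i Y$.
\end{enumerate}
Such a game is \emph{mutual on $X$} if $j\in\ch(i,X)\Leftrightarrow
i\in\ch(j,X)$ for all $i,j\in X$. It satisfies \emph{mutuality} if it is mutual
on every $X\subseteq N$.

We call $F_i=\ch(i,N)$ the \emph{favorite coalition} of $i$. If the game is
mutual on $N$, its \emph{choice graph} is the undirected graph on $N$ in which
distinct players $i$ and $j$ are adjacent when $j\in F_i$, or equivalently
$i\in F_j$.

\begin{example}\label{ex:path}
Consider the following variant of Example~1 in~\cite{AzBr12}, with
$N=\{1,2,3\}$:
\begin{align*}
&\{1,2\}\succ_1\{1,2,3\}\succ_1\{1\}\succ_1\{1,3\},\\
&\{1,2,3\}\succ_2\{2,3\}\succ_2\{2\}\succ_2\{1,2\},\\
&\{2,3\}\succ_3\{1,2,3\}\succ_3\{3\}\succ_3\{1,3\}.
\end{align*}
The game is top responsive and mutual on $N$, and its choice graph is the path
with edges $\{1,2\}$ and $\{2,3\}$. It does not satisfy mutuality, because
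$\ch(1,\{1,2\})=\{1,2\}$ while $\ch(2,\{1,2\})=\{2\}$.
\end{example}

\begin{theorem}\label{th:top}
In a top responsive game that is mutual on $N$, the partition into connected
components of the choice graph is SSNS. In particular, every top responsive game
satisfying mutuality has an SSNS partition.
\end{theorem}

The second sentence is Theorem~1 of~\cite{AzBr12}. Example~\ref{ex:path} shows
that the first sentence covers more games.

\begin{proof}[Proof of Theorem~\ref{th:top}]
Let $\pi$ be the partition into components, and let $(H,\pi')$ be a deviation
with $\pi'(i)\succsim_i\pi(i)$ for all $i\in H$. We show that $\pi'(i)=\pi(i)$
for all $i\in H$, so that no deviator gains. By (T1), $F_i$ is the unique best
coalition of $i$. Since $F_i\subseteq\pi(i)$, we have $\ch(i,\pi(i))=F_i$.

\emph{Every deviator $i$ has $\ch(i,\pi'(i))=F_i$.} Otherwise
$\ch(i,\pi(i))=F_i\succ_i\ch(i,\pi'(i))$, and (T2) gives
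$\pi(i)\succ_i\pi'(i)$.

\emph{The two ends of every edge $\{i,j\}$ are together in $\pi'$.} If one end,
say $i$, is a deviator, then $j\in F_i=\ch(i,\pi'(i))\subseteq\pi'(i)$. If
neither is, then they are together in $\pi'$ because they are together in $\pi$
and $\pi\reach\pi'$.

As components are connected, it follows that $\pi(i)\subseteq\pi'(i)$ for every
player $i$. For a deviator $i$ we also have $\ch(i,\pi(i))=\ch(i,\pi'(i))$, so a
proper inclusion would give $\pi(i)\succ_i\pi'(i)$ by (T3). Hence
$\pi'(i)=\pi(i)$.
\end{proof}

The proof never assumes that some deviator gains. It therefore also rules out
deviations that leave all the deviators indifferent.

\begin{corollary}\label{cor:rigid}
Let $\pi$ be the component partition of a top responsive game that is mutual on
$N$. In every deviation $(H,\pi')$ with $\pi'\neq\pi$, some deviator is strictly
worse off.
\end{corollary}

\begin{proof}
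If no deviator is worse off, the proof above gives $\pi'(i)=\pi(i)$ for all
$i\in H$. So a pair of players that includes a deviator is together in $\pi'$
exactly when it is together in $\pi$. The same holds for all other pairs because
$\pi\reach\pi'$. Thus $\pi'=\pi$.
\end{proof}

\section{Bottom responsiveness}\label{sec:br}

\paragraph{Bottom responsiveness}
For $X\in\mathcal N_i$, let $\Av(i,X)$ be the set of $\succsim_i$-worst subsets
of $X$ among those containing $i$. A game is \emph{bottom responsive} if the
following hold for all $i\in N$ and $X,Y\in\mathcal N_i$.
\begin{enumerate}
\item[(B1)] If $X'\succ_i Y'$ for all $X'\in\Av(i,X)$ and $Y'\in\Av(i,Y)$, then
$X\succ_i Y$.
\item[(B2)] If $\Av(i,X)\cap\Av(i,Y)\neq\emptyset$ and $|X|\geq|Y|$, then
$X\succsim_i Y$.
\end{enumerate}
It is \emph{strongly bottom responsive} if, in addition, each $\Av(i,X)$ has a
single member $\av(i,X)$. For such a game, \emph{mutuality} means that
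$j\in\av(i,X)\Leftrightarrow i\in\av(j,X)$ for all $X\subseteq N$ and
$i,j\in X$.

Call $X\in\mathcal N_i$ \emph{safe for $i$} if $\{i\}\in\Av(i,X)$, that is, if
$S\succsim_i\{i\}$ whenever $i\in S\subseteq X$. A coalition is \emph{safe} if
it is safe for all its members. A \emph{greedy partition}
$\{S_1,\dots,S_m\}$ is formed by taking $S_k$ to be a largest safe subset of
\[
R_k=N\setminus(S_1\cup\dots\cup S_{k-1})
\]
until no player remains. Singletons are safe, so a greedy partition exists.

The next two statements imply Theorems~2 and~3 of~\cite{AzBr12}.

\begin{theorem}\label{th:sis}
In a bottom responsive game, every greedy partition is SIS.
\end{theorem}

\begin{theorem}\label{th:sns}
In a strongly bottom responsive game satisfying mutuality, every greedy
partition is SNS.
\end{theorem}

We first note what a player in a safe coalition can gain. We then show that a
greedy partition withstands all profitable deviations into safe coalitions.

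\begin{lemma}\label{lem:safe}
In a bottom responsive game, let $X$ be safe for $i$ and let $Y\succsim_i X$.
Then $Y$ is safe for $i$. If $Y\succ_i X$, then also $|Y|>|X|$.
\end{lemma}

\begin{proof}
Player $i$ is indifferent between $\{i\}$ and every member of $\Av(i,X)$. If $Y$
were not safe for $i$, every member of $\Av(i,Y)$ would be worse than $\{i\}$,
and (B1) would give $X\succ_i Y$. So $\{i\}\in\Av(i,X)\cap\Av(i,Y)$, and the
second claim follows from (B2).
\end{proof}

\begin{lemma}\label{lem:greedy}
Let $\pi$ be a greedy partition of a bottom responsive game. There is no
deviation $(H,\pi')$ in which, for all $i\in H$, the coalition $\pi'(i)$ is safe
and $\pi'(i)\succ_i\pi(i)$.
\end{lemma}

\begin{proof}
Suppose there is one, and let $k$ be least such that $S_k$ meets
$\bigcup_{i\in H}\pi'(i)$. For every $i\in H$, the coalition $\pi'(i)$ is then a
safe subset of $R_k$, so $|\pi'(i)|\leq|S_k|$. If $S_k$ contains a deviator $i$,
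this contradicts Lemma~\ref{lem:safe}. Otherwise the members of $S_k$ stay
together in $\pi'$. Since $S_k$ meets $\pi'(i)$ for some deviator
$i\notin S_k$, we get $S_k\subsetneq\pi'(i)$, again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sis}]
Suppose $(H,\pi')$ violates SIS for a greedy partition $\pi$, and let $i\in H$.
Every $j\in\pi'(i)$ weakly prefers $\pi'(i)$ to the safe coalition $\pi(j)$. So
$\pi'(i)$ is safe by Lemma~\ref{lem:safe}, contrary to Lemma~\ref{lem:greedy}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sns}]
Suppose $(H,\pi')$ violates SNS for a greedy partition $\pi$, and let
$T=\pi'(i)$ with $i\in H$. By Lemma~\ref{lem:greedy}, it suffices to show that
every such $T$ is safe. We use mutuality as in~\cite{AzBr12}. By
Lemma~\ref{lem:safe}, $T$ is safe for each $h\in T\cap H$, that is,
$\av(h,T)=\{h\}$. For $j\in T\setminus H$, mutuality therefore gives
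\[
\av(j,T)\subseteq T\setminus H\subseteq\pi(j),
\]
where the second inclusion follows from $\pi\reach\pi'$. As $\pi(j)$ is safe,
$\av(j,T)\succsim_j\{j\}$. Hence $T$ is safe for $j$ as well.
\end{proof}

\section{Existence of stability for specific classes of games}\label{sec:app}

We illustrate the two constructions with the games of Dimitrov et
al.~\cite{DBHS06}. Each player regards every other player as a friend or an
enemy, and ranks coalitions by the sum of his values for the other members. Let
$n=|N|$. The existence statements below are Corollaries~1--3 of~\cite{AzBr12}.

\paragraph{Appreciation of friends}
Here a friend has value $n$ and an enemy has value $-1$. The set $\ch(i,X)$
consists of $i$ and his friends in $X$. Condition (T2) holds because one friend
outweighs all enemies, and (T3) holds because enemies have negative value. If
friendship is symmetric, the choice graph is the friendship graph. By
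Theorem~\ref{th:top}, its connected components form an SSNS partition.

\paragraph{Aversion to enemies}
Here a friend has value $1$ and an enemy has value $-n$. The set $\av(i,X)$
consists of $i$ and his enemies in $X$. Condition (B1) holds because one enemy
outweighs all friends, and (B2) holds because friends have positive value. The
safe coalitions are the cliques of mutual friends. Repeatedly removing a largest
such clique thus gives an SIS partition by Theorem~\ref{th:sis}. If friendship
is symmetric, mutuality holds and the partition is SNS by Theorem~\ref{th:sns}.

\section{Conclusions}\label{sec:conc}

For top responsive games with mutuality, strict strong Nash stability comes down
to one fact: a deviation that harms no deviator cuts no edge of the choice
graph. This fact needs mutuality only on $N$. By Proposition~\ref{prop:rel},
strict core stability for these games now follows from the theorem, whereas the
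earlier proof took it as an input. For bottom responsive games, a greedy
partition is SIS, and it is SNS under strong bottom responsiveness and
mutuality. In both settings the partitions arise from known constructions, and
their stability can be checked directly from the definitions.

\end{document}
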